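\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}
\newtheorem*{previewA}{Theorem \ref{thm:product}}
\newtheorem*{previewB}{Theorems \ref{thm:upper} and \ref{thm:lower}}

\title{How well can the eigenspaces and spectral functions of a covariance
matrix be estimated under four moments?}
\author{Claude}
\date{Autonomous unpublished manuscript}

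\begin{document}
\maketitle

\begin{abstract}
How accurately can one estimate a principal subspace, or any other function of
a covariance matrix, when the distribution is only known to have bounded
kurtosis? We determine the minimax Frobenius risk up to absolute constants, for
every prescribed spectrum and every function supported on the top $k$
eigenvalues, once the sample size exceeds a multiple of the kurtosis times $k$
plus a logarithmic term. The answer is an explicit quadratic form on a weighted
graph of the eigenvalues. It requires no eigenvalue gap, no bound on the
effective rank, no smoothness of the function, and no independence between
coordinates. It shows that $m$ samples with kurtosis at most $\kappa$ are worth,
in the worst case, as much as $m/\kappa$ normal samples. No estimator that keeps
the eigenvectors of the sample covariance has this property. The proof rests on
a new second-moment inequality for symmetrized products of rank-one random
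matrices, which allows the bias to be removed to all orders.
\end{abstract}

\section{Introduction}

A covariance matrix $C=\sum_j\lambda_ju_ju_j^\top$ is usually needed through some
function of it, such as the projector onto a group of eigenvectors or a
whitening matrix. Loukas~\cite{loukas} asked how many samples $m$ are needed for
this kind of spectral information when little is known about the distribution.
He bounded weighted sums of the squared inner products between sample and actual
eigenvectors, each pair contributing $4k_j^2/(m(\lambda_i-\lambda_j)^2)$, where
$k_j^2$ is a directional fourth moment. His bound is subject to a condition on
the random sample eigenvalues, and $k_j^2$ is of order $\lambda_j\tr C$ already
for normal data. The natural benchmark is much smaller. For normal data in fixed
dimension, the squared inner product has asymptotic mean $\nu_{ij}/m$
\cite{anderson}, where
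\[
 \nu_{ij}=\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}.
\]

We ask whether this benchmark can be met with finitely many samples and under
nothing more than a bound $\kappa$ on the kurtosis. The sample eigenvectors do
not meet it. When the principal component scores are dependent, the directions
of small variance bias different leading directions by different amounts, and
this bias can be far larger than the random fluctuation.

Our finding is that the bias can be removed at the cost of a constant factor, for
all spectral functions. The best possible mean squared error for estimating
$\sum_jg_ju_ju_j^\top$ is, up to absolute constants,
\begin{equation}\label{eq:R}
 \cR(g)=\min_{h\in\R^n}\Big\{\sum_j(g_j-h_j)^2+
 \frac{\kappa}{m}\sum_{i<j}\nu_{ij}(h_i-h_j)^2\Big\}.
\end{equation}
The choice $h=g$ gives the classical first-order variance. The minimization
accounts for eigenvalues that are too close to be told apart. The formula
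therefore also covers large eigenspaces in which no single eigenvector can be
estimated.

Lower bounds of this type for principal subspaces of normal distributions are due
to Wahl~\cite{wahl1,wahl2}, following work on spiked models~\cite{cmw}. Our lower
bound uses his argument, and our contribution is the upper bound. Published
bounds for sample projectors reach the first-order variance under conditions on
the effective rank~\cite{kl} or on relative gaps~\cite{jw1,jw2}. Jirak and
Wahl~\cite{jw1} also showed that, for dependent scores, the sample covariance
needs conditions of this kind. Dinh, Le and Ho~\cite{dlh} recently obtained
matching bounds for the leading sample eigenvector when the leading block has
bounded dimension. They use concentration of quadratic forms, which makes the
bias nearly scalar and which bounded kurtosis does not imply. Under bounded
kurtosis, the normal rate is known to be attainable for $C$ itself in operator
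norm~\cite{az,or}. Such a bound says nothing about gaps smaller than the
operator-norm error. The reconstruction error~\cite{rw} is a different loss,
which discounts the confusion of nearby eigenvectors.

Our method belongs to the literature on bias reduction. Unbiased estimators of
polynomials of $C$ were used for spectrum estimation by Kong and
Valiant~\cite{kv}; see~\cite{bst} for a recent quantum counterpart. Taylor
expansions around a pilot estimate are developed in~\cite{kli,ck}, and linear
functionals of eigenvectors of normal data are treated in~\cite{kln}. We need
expansions whose order is proportional to the sample size. The direct variance
bound for the term of order $p$ loses a factor $p!$, and removing this factor
under four moments is the first step of the proof.

\section{Problem statement and main results}

Let $x_1,\dots,x_m$ be independent copies of a centered vector $x\in\R^n$ whose
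covariance $C$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal
eigenvectors $u_j$. For $\kappa\ge3$, let $\cP(\lambda,\kappa)$ be the family of
all such distributions that satisfy
\begin{equation}\label{eq:kurt}
 \E\inner{x}{v}^4\le\kappa\,(v^\top Cv)^2\qquad\text{for all }v\in\R^n.
\end{equation}
An unknown mean can be removed by passing to $(x_1-x_2)/\sqrt2$, and so on, which
preserves \eqref{eq:kurt}. For a real function $g$ on the spectrum, put
$g_j=g(\lambda_j)$, $\|g\|^2=\sum_jg_j^2$ and $g(C)=\sum_jg_ju_ju_j^\top$.

\begin{problem}
Given $\lambda$, $\kappa$, $m$ and $g$, what is the order of
\[
 \mathfrak M(g)=\inf_{\widehat G}\ \sup_{\cP(\lambda,\kappa)}
 \E\|\widehat G(x_1,\dots,x_m)-g(C)\|_F^2\,?
\]
\end{problem}

As in~\cite{wahl1,wahl2}, the spectrum indexes the family, so the estimator may
use it. The eigenvectors and all other features of the distribution are unknown.
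When $\lambda_i=\lambda_j$, we require $h_i=h_j$ in \eqref{eq:R} and omit the
corresponding term. The operator norm is $\|\cdot\|$, and $K,c$ denote positive
absolute constants that may change from line to line. We solve the problem in two
steps.

\subsection{Perturbation arguments}

The first step is an inequality for sums in which each term may depend on all the
samples. For a complex matrix $R$, write
\[
 [R]_p=\|RC^{1/2}\|_F^2+p\,\|RC^{1/2}\|^2 .
\]

\begin{previewA}
Assume \eqref{eq:kurt}. Let $R$ be a fixed matrix and, for $t\le p$, let $G_t$ be a
square-integrable matrix function of $(x_{t'})_{t'\le p,\,t'\ne t}$. Then
\[
 \E\Big\|\sum_{t=1}^pRx_tx_t^\top G_t\Big\|_F^2
 \le2\kappa\,[R]_p\sum_{t=1}^p\E\|C^{1/2}G_t\|_F^2 .
\]
\end{previewA}

The Cauchy--Schwarz inequality gives $p\|RC^{1/2}\|_F^2$ in place of $[R]_p$. In the
theorem, the number of terms is added to the dimension instead of multiplying it.

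\subsection{Spectral concentration}

The second step builds an estimator from this inequality and proves that it is
optimal.

\begin{previewB}
There are absolute constants $K_0,K$ with the following property. Let $1\le k<n$,
suppose that $g_j=0$ for $j>k$, and let
\begin{equation}\label{eq:m}
 m\ge K_0\,\kappa\Big(k+\log^3\frac{\lambda_1}{\lambda_{k+1}}\Big).
\end{equation}
Then
\[
 \tfrac23\,\cR(g)\le\mathfrak M(g)\le K\,\cR(g).
\]
\end{previewB}

Condition \eqref{eq:m} involves neither $n$, nor $\tr C$, nor a lower bound on any
gap. Adding a constant to $g$ changes neither $\cR$ nor $\mathfrak M$, so the case
$k=n-1$ covers every function of $C$. For $\kappa=3$ the lower bound uses only
normal distributions. Since $\cR$ depends on $\kappa$ and $m$ through their ratio,
the problem over $\cP(\lambda,\kappa)$ is as hard as the normal problem with
$m/\kappa$ samples, up to constants.

Some logarithmic term is needed in \eqref{eq:m}. For $\kappa>3$ all samples may
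vanish with probability $(1-3/\kappa)^m$, whereas for $k=1$ and fixed $n,m,g$ we
have $\cR(g)\to0$ as $\lambda_2/\lambda_1\to0$. We do not claim that the exponent
$3$ is optimal. The result is statistical: our estimator is not computationally
efficient.

\section{Perturbation arguments}

This section expresses the variance of an unbiased estimator through the terms of
a perturbation series, and then bounds those terms. We write $Y_t=x_tx_t^\top$.
We also fix $\tau>0$ and put $\Sigma=C+\tau I$, with eigenvalues
$\ell_j=\lambda_j+\tau$.

\subsection{Basic observations}

For a matrix function $G$ of $x_1,\dots,x_p$, define
\[
 \|G\|_{(p)}^2=\frac{\E\|G\|_F^2}{p!\,m^p}.
\]
For a smooth matrix-valued map $F$, let $F^{(p)}=D^pF(\Sigma)[Y_1,\dots,Y_p]$ be
its $p$th derivative at $\Sigma$ in the directions $Y_1,\dots,Y_p$, with
$F^{(0)}=F(\Sigma)$.

Suppose that $F$ is a polynomial map of degree $N\le m$. Write it as
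$F(M)=\sum_qL_q(M,\dots,M)$ with symmetric multilinear $L_q$. Let $U[F]$ be the sum
over $q$ of the average of $L_q(Y_{t_1}+\tau I,\dots,Y_{t_q}+\tau I)$ over all
tuples of distinct indices. The next lemma is Hoeffding's variance formula for
U-statistics~\cite{hoeffding} in the form that we need.

\begin{lemma}\label{lem:hoeffding}
We have $\E U[F]=F(\Sigma)$ and
$\E\|U[F]-F(\Sigma)\|_F^2\le\sum_{p=1}^Ne^p\|F^{(p)}\|_{(p)}^2$.
\end{lemma}

\begin{proof}
Put $\xi_t=Y_t-C$ and $(m)_p=m(m-1)\cdots(m-p+1)$. By multilinearity,
\[
 U[F]-F(\Sigma)=\sum_{p=1}^N\frac1{(m)_p}\sum_{t_1<\dots<t_p}
 D^pF(\Sigma)[\xi_{t_1},\dots,\xi_{t_p}].
\]
The summands are centered and mutually orthogonal. The variance is therefore
$\sum_p\E\|D^pF(\Sigma)[\xi_1,\dots,\xi_p]\|_F^2/(p!\,(m)_p)$. Centering each
argument is an orthogonal projection in $L^2$, so replacing $\xi_t$ by $Y_t$ can
only increase this expression. Finally, $(m)_p\ge(m/e)^p$.
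\end{proof}

Now let $\chi$ be analytic in the right half-plane, and put
$R(z)=(z-\Sigma)^{-1}$ and $P_j=u_ju_j^\top$. Differentiating the Cauchy integral
for the map $M\mapsto\chi(M)$ gives the standard formulas
\begin{align}
 \chi^{(p)}
 &=\frac1{2\pi\ii}\oint\chi(z)\sum_{\pi}R(z)Y_{\pi(1)}R(z)\cdots Y_{\pi(p)}R(z)\,dz
 \label{eq:contour}\\
 &=\sum_\pi\sum_{j_0,\dots,j_p}\chi[\ell_{j_0},\dots,\ell_{j_p}]\,
 P_{j_0}Y_{\pi(1)}P_{j_1}\cdots Y_{\pi(p)}P_{j_p}.\label{eq:dk}
\end{align}
Here the first sum is over all permutations, the contour encloses the spectrum,
and $\chi[\,\cdots]$ is a divided difference.

We will use \eqref{eq:kurt} through the inequality
\begin{equation}\label{eq:quad}
 \E\big[(x^\top Mx)(x^\top M'x)\big]\le\kappa\tr(MC)\tr(M'C),\qquad M,M'\succeq0 .
\end{equation}
To obtain it, replace the Hermitian matrices $M,M'$ by their real parts, write
these as sums of positive rank-one matrices, and apply Cauchy--Schwarz to each
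pair.

\subsection{Bounding symmetrized products}

We first prove a weighted Cauchy--Schwarz inequality in which the weight of each
vector is a quadratic form determined by the \emph{other} vectors. The weights
come from a regularized version of the likelihood problem of quantum state
estimation~\cite{hradil}.

\begin{lemma}\label{lem:weights}
For $a_1,\dots,a_p\in\mathbb C^d$ there are matrices $M_t\succeq I$ with
$\tr(M_t-I)\le p$, where $M_t$ is a measurable function of $(a_{t'})_{t'\ne t}$
alone, such that for all scalars $c_t$
\[
 \Big\|\sum_tc_ta_t\Big\|^2\le2\sum_t|c_t|^2\,a_t^*M_ta_t .
\]
\end{lemma}

\begin{proof}
We omit zero vectors from all sums. The function
\[
 M\longmapsto\sum_t\log(a_t^*Ma_t)+\log\det M-\tr M
\]
is strictly concave on the positive definite matrices, and tends to $-\infty$ at
the boundary and at infinity. Its unique maximizer $M$ depends continuously on
the nonzero vectors. With $\omega_t=a_t^*Ma_t$, it satisfies
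\begin{equation}\label{eq:stat}
 \sum_t\frac{a_ta_t^*}{\omega_t}+M^{-1}=I .
\end{equation}
Hence $M\succeq I$. Multiplying by $M$ and taking traces gives $\tr(M-I)\le p$. Since
$\sum_ta_ta_t^*/\omega_t\preceq I$, we also have
$\|\sum_tc_ta_t\|^2\le\sum_t|c_t|^2\omega_t$.

Let $M_t$ be the maximizer with $a_t$ omitted. It suffices to show that
$M_t\succeq M/2$. Subtract the two versions of \eqref{eq:stat} and take the trace
against $M-M_t$. With $\omega'_{t'}=a_{t'}^*M_ta_{t'}$, this gives
\[
 1-\frac{\omega'_t}{\omega_t}
 =\sum_{t'\ne t}\frac{(\omega_{t'}-\omega'_{t'})^2}{\omega_{t'}\omega'_{t'}}
 +\sum_\mu\frac{(1-\mu)^2}{\mu},
\]
where $\mu$ runs over the eigenvalues of $M^{-1/2}M_tM^{-1/2}$. The left side is at
most $1-\mu_{\min}$. Thus $(1-\mu_{\min})^2/\mu_{\min}\le1-\mu_{\min}$, which forces
$\mu_{\min}\ge1/2$.
\end{proof}

\begin{theorem}\label{thm:product}
Assume \eqref{eq:kurt}. If $R$ is fixed and $G_t$ is a square-integrable function of
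$(x_{t'})_{t'\le p,\,t'\ne t}$, then
\begin{equation}\label{eq:step}
 \E\Big\|\sum_{t=1}^pRY_tG_t\Big\|_F^2\le2\kappa[R]_p\sum_{t=1}^p\E\|C^{1/2}G_t\|_F^2 .
\end{equation}
Consequently, for fixed complex matrices $R_0,\dots,R_p$,
\begin{equation}\label{eq:product}
 \Big\|\sum_\pi R_0Y_{\pi(1)}R_1\cdots Y_{\pi(p)}R_p\Big\|_{(p)}^2
 \le\Big(\frac{2\kappa}m\Big)^p[R_0]_p\prod_{q=1}^{p-1}[C^{1/2}R_q]_p\;
 \|C^{1/2}R_p\|_F^2 .
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:weights} with $a_t=Rx_t$ to each column. The squared norm in
\eqref{eq:step} is at most
\[
 2\sum_t(x_t^\top R^*M_tRx_t)(x_t^\top G_tG_t^*x_t).
\]
Both $M_t$ and $G_t$ are independent of $x_t$, so \eqref{eq:quad} applies
conditionally. Moreover,
\[
 \tr(M_tRCR^*)\le\tr(RCR^*)+\tr(M_t-I)\|RCR^*\|\le[R]_p .
\]
This proves \eqref{eq:step}. For \eqref{eq:product}, group the permutations by the
value of $\pi(1)$, apply \eqref{eq:step}, and repeat. The numbers of terms in the
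successive sums multiply to $p!$, which cancels the normalization.
\end{proof}

\section{Spectral concentration}

We replace $g$ by an analytic function that varies only on the scales which the
data can resolve, bound all terms of its perturbation series, and estimate a
Taylor polynomial without bias.

In Sections~\ref{sec:res}--\ref{sec:est} we assume \eqref{eq:m} and $g_j=0$ for
$j>k$. We use a small absolute constant $\epsilon$. The constants $K,c$ do not
depend on $\epsilon$ until it is fixed in Section~\ref{sec:est}, and $K_0$ is chosen
after $\epsilon$.

\subsection{The resolution of a spectrum}\label{sec:res}

Set
\[
 s^2=\frac{\kappa}{\epsilon m},\qquad \tau=s^2\sum_{j>k}\lambda_j,\qquad
 b_j=\log\ell_j,\qquad w_j=\frac{\lambda_j}{\ell_j}.
\]
We regard the spectrum as a set of points $b_j$ with weights $w_j$, and add an
auxiliary point with $b_0=\log\tau$, $w_0=s^{-2}$ and $g_0=0$. Let $J=1+b_1-b_0$ and
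$p_0=s^{-2/3}$. Since $\tau\ge s^2\lambda_{k+1}$, a large $K_0$ makes $s$ as small as
we wish and ensures that
\begin{equation}\label{eq:basic}
 s^2k\le1,\qquad \sum_{j=1}^nw_j\le k+s^{-2}\le2s^{-2},\qquad J\le p_0 .
\end{equation}
Define the \emph{resolution} at $b\in\R$ by
\[
 r(b)=\operatorname{dist}(b,\Omega),\qquad
 \Omega=\Big\{\beta\in\mathbb C:\sum_{l=0}^n\frac{s^2w_l}{|\beta-b_l|^2}\le1\Big\},
\]
and put $r_j=r(b_j)$. The set $\Omega$ is familiar from Biane's description of free
convolution~\cite{biane}, but we need only its elementary properties.

\begin{lemma}\label{lem:r}
The function $r$ is $1$-Lipschitz and smaller than $2$. Also $r_0\ge1$ and, for
$0\le j\le n$,
\[
 r_j\ge\frac s2,\qquad
 \sum_{l=0}^n\frac{s^2w_l}{(b_j-b_l)^2+r_j^2}\le2,\qquad
 \sum_{l:\,|b_l-b_j|\le4}\frac{s^2w_l}{(b_j-b_l)^2+r_j^2}\ge\frac15 .
\]
\end{lemma}

\begin{proof}
A distance function is $1$-Lipschitz. Since $s^2\sum_{l\ge0}w_l\le3$, we have
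$b+\ii\sqrt3\in\Omega$. The definition gives $r_j\ge s\sqrt{w_j}$, which settles the
cases $j=0$ and $w_j\ge1/4$. Otherwise $b_j-b_0=-\log(1-w_j)<1/2$, so $r_j\ge1/2$.

The point $\beta\in\Omega$ nearest to $b_j$ satisfies
$|\beta-b_l|^2\le2((b_j-b_l)^2+r_j^2)$, which bounds the first sum. The point
$b_j+\ii r_j/2$ is outside $\Omega$, and the indices with $|b_l-b_j|>4$ contribute at
most $3/16$ to its defining sum. Hence the last sum is at least $13/64$.
\end{proof}

Put $\psi(t)=4\sinh^2(t/2)$, so that $\psi(t)\ge t^2$ on $\R$ and
$\nu_{jl}=w_jw_l/\psi(b_j-b_l)$ for $j,l\ge1$. We will measure all errors by
\[
 \cE=\sum_{j,l=0}^n\gamma_{jl}(g_j-g_l)^2+\sum_{j=1}^k\min\Big\{1,\frac\tau{\lambda_j}\Big\}g_j^2,
 \qquad
 \gamma_{jl}=\frac{s^2w_jw_l}{\psi(b_j-b_l)+r_j^2+r_l^2}.
\]
By Lemma~\ref{lem:r},
\begin{equation}\label{eq:degree}
 \sum_l\gamma_{jl}\le2w_j .
\end{equation}

\begin{lemma}\label{lem:energy}
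We have $e^{-p_0}\|g\|^2\le\cE\le K\cR(g)/\epsilon$.
\end{lemma}

\begin{proof}
The first inequality follows from $\tau/\lambda_1\ge e^{-J}$. Let $h$ attain the
minimum in \eqref{eq:R}. For $j,l\ge1$ use
\[
 (g_j-g_l)^2\le3(h_j-h_l)^2+3(g_j-h_j)^2+3(g_l-h_l)^2 .
\]
By $\gamma_{jl}\le s^2\nu_{jl}$ and \eqref{eq:degree}, these pairs contribute at most
$K\cR(g)/\epsilon$. Next, $w_j/\psi(b_j-b_0)=\tau/\lambda_j$ and $r_0\ge1$, so
$\gamma_{j0}\le\min\{1,\tau/\lambda_j\}$. It thus remains to bound the second sum in
$\cE$. By the definition of $\tau$, it is at most
\[
 2\|g-h\|^2+4s^2\sum_{j\le k<l}\frac{\lambda_l}{\lambda_j}\big((h_j-h_l)^2+h_l^2\big).
\]
Here $\lambda_l/\lambda_j\le\min\{1,\nu_{jl}\}$, $h_l=h_l-g_l$ and $s^2k\le1$. The claim
follows.
\end{proof}

\subsection{An analytic substitute for the target}

The next lemma constructs one entire function that is close to $g_j$ on a whole
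disc around each $b_j$. We use normalized inverse-distance weights, as in
Shepard's interpolation~\cite{shepard}, followed by Gaussian smoothing.

\begin{lemma}\label{lem:filter}
There are an absolute constant $\theta\in(0,1/20]$, numbers $0\le E_j\le4\|g\|^2$ with
$\sum_{j=0}^nw_jE_j\le K\cE$, and an entire function $\varphi$, real on $\R$, such that
$|\varphi(\beta)|\le\|g\|\,e^{(\Im\beta)^2/s^2}$ and, for $p\ge1$ and $0\le j\le n$,
\begin{equation}\label{eq:disc}
 |\varphi(\beta)-g_j|^2\le K^pE_j\qquad\text{whenever }|\beta-b_j|\le\theta(r_j+s\sqrt p).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} Choose a maximal set of indices $a\in\{0,\dots,n\}$, called
centers, for which the open intervals of radius $r_a/8$ around $b_a$ are disjoint.
By maximality and the Lipschitz property, each $b_j$ is within $r_a/3$ of some center
$b_a$. Let $\eta_{al}$ be the terms of the last sum in Lemma~\ref{lem:r} for $j=a$,
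normalized to add up to one. Thus
\[
 \eta_{al}\le\frac{5s^2w_l}{(b_a-b_l)^2+r_a^2},\qquad
 \eta_{al}=0\ \text{ if }|b_a-b_l|>4 .
\]
Define
\[
 \bar g_a=\sum_l\eta_{al}g_l,\qquad
 B_a(\beta)=\Big(\frac{r_a^2}{\psi(\beta-b_a)+r_a^2}\Big)^2,\qquad
 \varphi_1=\frac{\sum_a\bar g_aB_a}{\sum_aB_a},
\]
and set
\[
 \omega_{ja}=\frac{B_a(b_j)}{\sum_{a'}B_{a'}(b_j)},\qquad
 E_j=\sum_a\omega_{ja}(\bar g_a-g_j)^2 .
\]
The denominator of $\omega_{ja}$ is at least $c$, because of the nearby center.

\emph{The sum of the errors.} By Jensen's inequality,
$E_j\le\sum_l(g_j-g_l)^2\sum_a\omega_{ja}\eta_{al}$. It is therefore enough to show that
\begin{equation}\label{eq:twostep}
 \sum_a\omega_{ja}\eta_{al}\le\frac{Ks^2w_l}{\psi(b_j-b_l)+r_j^2+r_l^2}.
\end{equation}
Let $t=|b_j-b_l|+r_l$, so that $r_j\le t$. Suppose first that $t\le10$. The denominator
on the right is then at most $Kt^2$. Centers with $|b_a-b_l|+r_a\ge t/4$ have
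$\eta_{al}\le Ks^2w_l/t^2$, and their weights $\omega_{ja}$ add up to at most one. If $a$
is any other center, then $r_l<t/4$ and $|b_j-b_a|\ge t/2$, so
$\omega_{ja}\eta_{al}\le Ks^2w_lr_a^2/t^4$. Disjointness gives $\sum r_a\le Kt$ over these
centers, which proves \eqref{eq:twostep}. If $t>10$, then $|b_j-b_l|>8$, and only centers
within $4$ of $b_l$ contribute. For them,
$\omega_{ja}\eta_{al}\le Ks^2w_lr_a^2/\psi(b_j-b_l)^2$ and $\sum r_a\le K$. Again
\eqref{eq:twostep} follows.

\emph{Bounds for $\varphi_1$.} We have
\[
 \psi(t+u)-\psi(t)=2\sinh t\sinh u+(\psi(t)+2)(\cosh u-1),
\]
and $2|\sinh t|\le\psi(t)+2\sqrt{\psi(t)}$ for real $t$. Also $r_j<2$ and
$r_j^2\le2(\psi(b_j-b_a)+r_a^2)$. Hence, for a small absolute $\theta$, we have
$|B_a(b_j+u)/B_a(b_j)-1|\le1/2$ for all centers and all complex $|u|\le20\theta r_j$.
Consequently $\varphi_1$ is analytic on this disc, and
\begin{equation}\label{eq:local}
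 |\varphi_1(b_j+u)-g_j|\le3\sqrt{E_j},\qquad|u|\le20\theta r_j .
\end{equation}
On the real line, $|\varphi_1|\le\|g\|$ and $|(\log B_a)'|\le2(1+1/r_a)\le6/s$. Therefore
\begin{equation}\label{eq:global}
 |\varphi_1(b_j+u)-g_j|\le e^{12|u|/s}\sqrt{E_j},\qquad u\in\R .
\end{equation}

\emph{Smoothing.} Let $\varphi$ be the convolution of $\varphi_1$ along $\R$ with
$\Gamma(u)=e^{-u^2/s^2}/(s\sqrt\pi)$. It is entire and has the stated growth. For
$|\zeta|\le\theta(r_j+s\sqrt p)$, write
\[
 \varphi(b_j+\zeta)-g_j=\int_\R(\varphi_1(b_j+u)-g_j)\,\Gamma(\zeta-u)\,du .
\]
If $r_j\le s\sqrt p$, then $|\zeta|\le s\sqrt p$, and \eqref{eq:global} bounds the integral
by $Ke^{p+12\sqrt p}\sqrt{E_j}$.

Otherwise put $\rho=10\theta r_j$, so that $|\zeta|\le\rho/5$. Replace the segment
$[-\rho,\rho]$ by the other three sides of the rectangle of height $\Im\zeta$ over it.
This rectangle lies in the disc of \eqref{eq:local}. On its horizontal side,
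$\zeta-u$ is real and $\int|\Gamma|\le1$. On the vertical sides and the two remaining
half-lines, $|\Gamma(\zeta-u)|\le s^{-1}e^{-(\Re u)^2/(2s^2)}$. Now \eqref{eq:local} and
\eqref{eq:global} bound the integral by $K\sqrt{E_j}$.
\end{proof}

From now on, we use on the right half-plane the function
\[
 \phi(z)=\varphi(\log z)-\varphi(b_0).
\]
Subtracting the constant prevents errors from accumulating over the many small
eigenvalues.

\begin{corollary}\label{cor:bias}
We have $\|\phi(\Sigma)-g(C)\|_F^2\le K\cE$.
\end{corollary}

\begin{proof}
If $w_j>\theta/4$, then \eqref{eq:disc} gives $|\phi(\ell_j)-g_j|^2\le Kw_j(E_j+E_0)$.
Otherwise $b_j-b_0\le2w_j\le\theta r_0/2$. Cauchy's estimate on the disc around $b_0$ then
gives $|\phi(\ell_j)|^2\le Kw_j^2E_0$. These indices have $\lambda_j\le\tau$, so their
values $g_j^2$ add up to at most $\cE$. Sum over $j$ and use $\sum_{j\ge1}w_j\le2w_0$.
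\end{proof}

\subsection{Concentration at every order}

\begin{theorem}\label{thm:orders}
For $1\le p\le s^{-2}$, we have $\|\phi^{(p)}\|_{(p)}^2\le(K\epsilon)^p\cE$.
\end{theorem}

\begin{proof}
\emph{Grouping the eigenvalues.} Fix $p$. For $1\le j,l\le n$, put
\[
 \rho_j=\frac\theta8\,\ell_j(r_j+s\sqrt p),\qquad d_{jl}=|\ell_j-\ell_l|+\rho_j+\rho_l .
\]
By Lemma~\ref{lem:r}, $|\rho_j-\rho_l|\le|\ell_j-\ell_l|/10$. Choose a new maximal set of
centers $a\in\{1,\dots,n\}$, this time with
$|\ell_a-\ell_{a'}|\ge(\rho_a+\rho_{a'})/10$ for $a\ne a'$. Assign each $j$ to one center
with $|\ell_j-\ell_a|\le\rho_a/4$, and write $j\to a$. Then $d_{jl}$ and $d_{al}$ are
comparable for every $l$. Let
\[
 \Pi_a=\sum_{j\to a}P_j,\qquad T_a=\tr(C\Pi_a)+p\|C\Pi_a\| .
\]
Let $D_a$ and $D_a'$ be the closed discs around $\ell_a$ of radii $\rho_a$ and $\rho_a/2$.
If $j\to a$, then $\log D_a$ lies in the disc of \eqref{eq:disc}.

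The Lipschitz bound on the radii implies that
\begin{equation}\label{eq:geom}
 d_{jl}\le K(|z-\zeta|+\rho_l)\qquad\text{if }|z-\ell_j|\le\rho_j,\ |\zeta-\ell_l|\le\rho_l .
\end{equation}
Write $|\chi|_a=\sup_{D_a}|\chi|$. For $\chi$ analytic in the right half-plane, we get
\begin{equation}\label{eq:dd}
 |\chi[\zeta,z]|\le K\,\frac{|\chi|_a+|\chi|_{a'}}{d_{aa'}},\qquad\zeta\in D_a',\ z\in D_{a'} .
\end{equation}
Indeed, if $|z-\zeta|\ge\rho_a/4$, this follows from \eqref{eq:geom} and the definition of
the divided difference. Otherwise $d_{aa'}\le K\rho_a$, and it follows from Cauchy's
estimate for $\chi'$ in $D_a$.

Distinguishing whether or not $\ell_j/\ell_l\in[1/2,2]$, we find
\begin{equation}\label{eq:kernels}
 \frac{s^2\lambda_j\lambda_l}{d_{jl}^2}\le K\gamma_{jl},\qquad
 \frac{\ell_l(\ell_l+\ell_j)}{d_{jl}^2}\le K+\frac K{(b_j-b_l)^2+r_j^2+ps^2}.
\end{equation}
The second inequality, Lemma~\ref{lem:r} and \eqref{eq:basic} give, for every $j$,
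\begin{equation}\label{eq:sum1}
 s^2\sum_{l=1}^n\frac{\lambda_l(\ell_l+\ell_j)}{d_{jl}^2}\le K .
\end{equation}
The points $b_a$ are $cs\sqrt p$-separated and lie in an interval of length $J$. Using
\eqref{eq:sum1} for the first part of $T_a$ and \eqref{eq:kernels} for the second,
\begin{equation}\label{eq:sum2}
 s^2\sum_a\frac{T_a(\ell_a+\ell_j)}{d_{aj}^2}
 \le K+Kps^2\sum_a\Big(1+\frac1{(b_j-b_a)^2+ps^2}\Big)\le K(1+Js\sqrt p).
\end{equation}

\emph{Orders $p\le p_0$.} Here $Js\sqrt p\le1$ by \eqref{eq:basic}. Write
$\chi_\zeta(z)=\chi[\zeta,z]$. For $1\le q\le p$, Cauchy's formula in the first argument of
the divided difference in \eqref{eq:dk} gives
\[
 \Pi_a\chi^{(q)}=\frac1{2\pi\ii}\oint_{\partial D_a'}\Pi_aR(\zeta)
 \sum_{t=1}^qY_t\,D^{q-1}\chi_\zeta(\Sigma)[(Y_{t'})_{t'\ne t}]\,d\zeta .
\]
On this circle, $[\Pi_aR(\zeta)]_q\le16T_a/\rho_a^2$. By \eqref{eq:step}, Minkowski's
inequality and $\kappa/m=\epsilon s^2$,
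\begin{equation}\label{eq:rec}
 \|\Pi_a\chi^{(q)}\|_{(q)}^2\le8\epsilon s^2T_a\sup_{\zeta\in D_a'}
 \|C^{1/2}\chi_\zeta^{(q-1)}\|_{(q-1)}^2 .
\end{equation}
We claim that, for an absolute $K_1$, all analytic $\chi$ and $0\le q\le p$,
\begin{equation}\label{eq:ind}
 \|C^{1/2}\chi^{(q)}\|_{(q)}^2\le(K_1\epsilon)^q\sum_aT_a|\chi|_a^2 .
\end{equation}
For $q=0$, the left side is $\sum_j\lambda_j|\chi(\ell_j)|^2$ and the claim is clear.
Suppose that it holds for $q-1$. The projectors $\Pi_a$ are mutually orthogonal, and
$\|C\Pi_a\|\le2\ell_a$. Applying \eqref{eq:rec}, the claim for $\chi_\zeta$, and
\eqref{eq:dd}, we obtain
\[
 \|C^{1/2}\chi^{(q)}\|_{(q)}^2\le K\epsilon(K_1\epsilon)^{q-1}s^2
 \sum_{a,a'}\ell_aT_aT_{a'}\frac{|\chi|_a^2+|\chi|_{a'}^2}{d_{aa'}^2}.
\]
By \eqref{eq:sum2}, $s^2$ times the double sum is at most $K\sum_aT_a|\chi|_a^2$. This
proves \eqref{eq:ind}.

Now apply \eqref{eq:rec} to $\phi$ with $q=p$, and \eqref{eq:ind} to $\phi_\zeta$. This gives
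\[
 \|\phi^{(p)}\|_{(p)}^2\le(K\epsilon)^ps^2\sum_{a,a'}T_aT_{a'}
 \sup_{\zeta\in D_a',\,z\in D_{a'}}|\phi[\zeta,z]|^2 .
\]
For any $j\to a$ and $l\to a'$, apply \eqref{eq:dd} to $\varphi(\log z)-g_j$ and use
\eqref{eq:disc}. The supremum is at most $K^p(E_j+E_l+(g_j-g_l)^2)/d_{jl}^2$. Since
$T_a\le(1+p)\sum_{j\to a}\lambda_j$, it follows from \eqref{eq:kernels},
\eqref{eq:degree} and Lemma~\ref{lem:filter} that
\[
 \|\phi^{(p)}\|_{(p)}^2\le(K\epsilon)^p\sum_{j,l}\gamma_{jl}\big(E_j+E_l+(g_j-g_l)^2\big)
 \le(K\epsilon)^p\cE .
\]

\emph{Orders $p>p_0$.} Use \eqref{eq:contour} on the boundary of $\bigcup_aD_a'$, where
$|\phi|\le K^p\|g\|$. If a point $z$ of this contour lies on $\partial D_a'$, then
$|z-\ell_l|\ge c\rho_l$ for all $l$, and so $|z-\ell_l|\ge cd_{al}$ by \eqref{eq:geom}. From
\eqref{eq:sum1} and $\rho_l\ge cs\sqrt p\,\ell_l$, we get
\[
 \|R(z)C^{1/2}\|_F^2\le\frac K{s^2\ell_a},\qquad[C^{1/2}R(z)]_p\le\frac K{s^2}.
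\]
By \eqref{eq:product}, the sum over permutations in \eqref{eq:contour} has squared norm at
most $(K\epsilon)^p/(s\ell_a)^2$. The separation of the centers gives
$\sum_a\rho_a/\ell_a\le KJ$. Integrating,
\[
 \|\phi^{(p)}\|_{(p)}^2\le(K\epsilon)^pJ^2s^{-2}\|g\|^2 .
\]
By \eqref{eq:basic} and Lemma~\ref{lem:energy},
$J^2s^{-2}\|g\|^2\le p_0^5e^{p_0}\cE\le K^p\cE$.
\end{proof}

\subsection{The estimator}\label{sec:est}

Lemma~\ref{lem:hoeffding} applies only to polynomials, so we expand $\phi$ around a
pilot estimate of $\Sigma$. A fixed relative accuracy $\delta=e^{-5}$ suffices. It is
provided by the uniform median-of-means argument of~\cite{lm}.

\begin{lemma}\label{lem:pilot}
If $\epsilon$ is small enough, one can construct from $m$ samples a symmetric matrix $H$
with eigenvalues $\ell_1,\dots,\ell_n$ such that $\|H^{-1/2}\Sigma H^{-1/2}-I\|\le\delta$
with probability at least $1-e^{-cm/\kappa}$.
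\end{lemma}

\begin{proof}
Let $\delta'=\delta/20$. Form $L=\lfloor m/B\rfloor$ blocks of size
$B=\lceil64\kappa/\delta'^2\rceil$. Let $\mu_l(v)$ be the root mean square of
$\inner{x_t}{v}$ in block $l$, and set
\[
 \Psi=\sup_{v^\top\Sigma v\le1}\ \frac1L\sum_l
 \min\Big\{1,\frac{|\mu_l(v)-\|C^{1/2}v\||}{\delta'}\Big\}.
\]
For each such $v$, \eqref{eq:kurt} gives $\E|\mu_l(v)-\|C^{1/2}v\||\le\sqrt{\kappa/B}$.
Maurer's inequality~\cite{maurer} states that
$\E\sup_v\sum_l\varepsilon_lf(z_l(v))\le\sqrt2\,\E\sup_v\sum_{l,t}\varepsilon_{lt}z_{lt}(v)$,
for independent random signs and any $1$-Lipschitz function $f$ of the vectors $z_l(v)$.
Taking $f$ to be the Euclidean norm, we get
\[
 \E\sup_v\sum_l\varepsilon_l\mu_l(v)
 \le\sqrt{2/B}\ \E\Big\|\sum_{t\le LB}\varepsilon_t\Sigma^{-1/2}x_t\Big\|
 \le\Big(2L\sum_{j\ge1}w_j\Big)^{1/2}\le\frac{2\sqrt L}s .
\]
Symmetrization and the scalar contraction inequality therefore give
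\[
 \E\Psi\le\frac1{\delta'}\Big(\sqrt{\frac\kappa B}+\frac4{s\sqrt L}+\frac2{\sqrt L}\Big)\le\frac14,
\]
since $s^2L\ge c/\epsilon$. By the bounded differences inequality, $\Psi<1/2$ with
probability at least $1-e^{-L/8}$.

On this event, the median $\mu(v)$ of the $\mu_l(v)$ is within $\delta'\|\Sigma^{1/2}v\|$ of
$\|C^{1/2}v\|$ for every $v$. Hence $\hat\mu(v)=(\mu(v)^2+\tau\|v\|^2)^{1/2}$ approximates
$\|\Sigma^{1/2}v\|$ with relative error $\delta'$. Fix a dense sequence of symmetric
matrices with the required eigenvalues. Let $H$ be the first one with
$|\hat\mu(v)-\|H^{1/2}v\||\le2\delta'\|H^{1/2}v\|$ for all $v$, or the first of the sequence
if none qualifies. On the event above, every matrix close enough to $\Sigma$ qualifies,
and every qualifying matrix has the stated accuracy.
\end{proof}

\begin{theorem}\label{thm:upper}
If $g_j=0$ for $j>k$ and \eqref{eq:m} holds, then $\mathfrak M(g)\le K\cR(g)$.
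\end{theorem}

\begin{proof}
We may use $2m$ samples, since this affects only the constants. Construct $H$ from the
first half and put $R_H=(z-H)^{-1}$. Define $F_0=\phi(H)$ and
\[
 F_q(M)=\frac1{2\pi\ii}\int_{\ii\infty}^{-\ii\infty}\phi(z)\,R_H\big((M-H)R_H\big)^q\,dz,
 \qquad q\ge1 .
\]
These integrals converge, because $|\phi|\le2e^{3/s^2}\|g\|$ for $\Re z\ge0$, $z\neq0$. Let
$N=\lfloor s^{-2}\rfloor\le m$ and $F=\sum_{q\le N}F_q$. Our estimator $\widehat G$ is
$U[F]$, computed from the second half and projected onto the Frobenius ball of radius
$\|g\|$. This ball contains $g(C)$, so the projection does not increase the error.

The failure of Lemma~\ref{lem:pilot} contributes at most
$4\|g\|^2e^{-cm/\kappa}\le K\cE$ to the risk, by Lemma~\ref{lem:energy}. Condition on a
successful $H$. Put
\[
 X=H^{-1/2}(\Sigma-H)H^{-1/2},\qquad A=H^{1/2}R_H,\qquad Q=HR_H .
\]
The matrix under the integral for $F_q(\Sigma)$ is $AX(QX)^{q-1}A$. On the imaginary axis,
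$\|Q\|\le1$ and $\|A\|^2\le\min\{1/\tau,1/|z|,\ell_1/|z|^2\}$. In particular
$\int\|A\|^2|dz|\le KJ$. Since $\|X\|\le\delta$, the Neumann series shows that
$\phi=\sum_qF_q$ near $\Sigma$, with convergence of all derivatives.

We next bound the omitted terms. The vector $y=H^{-1/2}x$ satisfies \eqref{eq:kurt} with its
own covariance $S=H^{-1/2}CH^{-1/2}$, for which $\|S\|\le2$ and $\tr S\le4s^{-2}$. The matrix
$X=S-(I-\tau H^{-1})$ has trace norm at most $6s^{-2}$, so $\|X\|_F\le1/s$. Thus
\[
 \|AX(QX)^{q-1}A\|_F\le s^{-1}\|A\|^2\delta^{q-1}.
\]
For $1\le p\le N$, the $p$th derivative of this matrix is a sum of $\binom qp$ symmetrized
products, in which $p$ copies of $X$ are replaced by matrices $y_ty_t^\top$. Apply
\eqref{eq:product} to $y$, and use $\tr S+p\|S\|\le6s^{-2}$. The norm of each product,
multiplied by $e^{p/2}$, is at most
\[
 2s^{-1}\|A\|^2\,\delta^{q-p}(12e\epsilon)^{p/2}\le2s^{-1}\|A\|^2\delta^q,
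\]
provided that $12e\epsilon\le\delta^2$. Integrate in $z$, and sum over $p$ and over $q>N$.
As $2\delta\le e^{-4}$, we obtain
\begin{equation}\label{eq:tail}
 \Big(\sum_{p=0}^Ne^p\|(\phi-F)^{(p)}\|_{(p)}^2\Big)^{1/2}
 \le\frac{KJ}s\,e^{3/s^2}\|g\|\sum_{q>N}(2\delta)^q
 \le\frac{KJ}s\,e^{-1/s^2}\|g\|\le K\sqrt\cE .
\end{equation}

By Lemma~\ref{lem:hoeffding}, the conditional risk is at most
\[
 2\|\phi(\Sigma)-g(C)\|_F^2+2\sum_{p=1}^Ne^p\|\phi^{(p)}\|_{(p)}^2
 +2\sum_{p=0}^Ne^p\|(\phi-F)^{(p)}\|_{(p)}^2 .
\]
Fix $\epsilon$ small enough for the preceding steps and for $eK\epsilon\le1/2$ to hold with
the constant of Theorem~\ref{thm:orders}. Corollary~\ref{cor:bias},
Theorem~\ref{thm:orders} and \eqref{eq:tail} bound the three terms by $K\cE$.
Lemma~\ref{lem:energy} completes the proof.
\end{proof}

\subsection{Optimality}

The lower bound is Wahl's equivariant information inequality~\cite{wahl1,wahl2},
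applied to a normal distribution with an added atom at zero. We include the short
argument.

\begin{theorem}\label{thm:lower}
For all $g$ and $m$, we have $\mathfrak M(g)\ge\frac23\cR(g)$.
\end{theorem}

\begin{proof}
Let $\alpha=3/\kappa$. Take $x\sim N(0,C/\alpha)$ with probability $\alpha$, and $x=0$
otherwise. This distribution belongs to $\cP(\lambda,\kappa)$. Draw $(u_1,\dots,u_n)$ from
the Haar measure, and let $\E$ include this draw. We may assume that $\widehat G$ is
symmetric and bounded. Put $\widehat G_{ij}=u_i^\top\widehat Gu_j$ and
$h_j=\E\widehat G_{jj}$.

Consider the infinitesimal rotation with $\partial u_i=u_j$ and $\partial u_j=-u_i$. For
fixed data, $\partial\widehat G_{ij}=\widehat G_{jj}-\widehat G_{ii}$. The derivative of the
log-likelihood is
\[
 Z=\alpha\Big(\frac1{\lambda_j}-\frac1{\lambda_i}\Big)\sum_{t=1}^m\inner{x_t}{u_i}\inner{x_t}{u_j},
 \qquad\E Z^2=\frac{m\alpha}{\nu_{ij}} .
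\]
Invariance of the Haar measure gives $h_i-h_j=\E[\widehat G_{ij}Z]$. In particular,
$h_i=h_j$ when $\lambda_i=\lambda_j$. Otherwise, Cauchy--Schwarz gives
$\E\widehat G_{ij}^2\ge\nu_{ij}(h_i-h_j)^2/(m\alpha)$. Therefore
\[
 \E\|\widehat G-g(C)\|_F^2\ge\sum_j(h_j-g_j)^2
 +\frac{2\kappa}{3m}\sum_{i<j}\nu_{ij}(h_i-h_j)^2\ge\frac23\cR(g).\qedhere
\]
\end{proof}

\section{Principal component estimation}

We now return to the weighted sums of inner products considered in~\cite{loukas}. For
weights that are squared Euclidean distances, we obtain their exact order. Throughout
this section, \eqref{eq:m} is assumed.

\begin{corollary}\label{cor:leak}
Let $g^1,\dots,g^d$ be functions on the spectrum with $g^a_j=0$ for $j>k$, and put
$W_{ij}=\sum_a(g^a_i-g^a_j)^2$. With the infimum taken over all estimated orthonormal bases,
\[
 \frac23\sum_a\cR(g^a)\le\inf_{\hat u}\sup_{\cP(\lambda,\kappa)}
 \E\sum_{i,j}W_{ij}\inner{\hat u_i}{u_j}^2
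 \le K\sum_a\cR(g^a)\le\frac{K\kappa}m\sum_{\lambda_i>\lambda_j}W_{ij}\nu_{ij}.
\]
\end{corollary}

\begin{proof}
The weighted sum equals $\sum_a\|\sum_ig^a_i\hat u_i\hat u_i^\top-g^a(C)\|_F^2$. The prior in
Theorem~\ref{thm:lower} does not depend on $g$, which gives the lower bound. For the upper
bound, take the estimators $\widehat G^a$ of Theorem~\ref{thm:upper} and a basis minimizing
$\sum_a\|\sum_ig^a_i\hat u_i\hat u_i^\top-\widehat G^a\|_F^2$. The actual basis is a competitor,
so this costs at most a factor $4$.
\end{proof}

For a suitable basis, then, the quantity $k_j^2$ of~\cite{loukas} can be replaced by a
multiple of $\kappa\lambda_i\lambda_j$, with no condition on random eigenvalues. The main
special case is that of an eigenspace.

\begin{corollary}\label{cor:space}
Let $g$ be the indicator of $\mathcal I\subset\{1,\dots,k\}$, where $\lambda_i\ne\lambda_j$
for $i\in\mathcal I$ and $j\notin\mathcal I$. Then
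\[
 \frac29\max_{(f_{ij})}\sum_{i\in\mathcal I,\,j\notin\mathcal I}f_{ij}
 \le\mathfrak M(g)\le\frac{K\kappa}m\sum_{i\in\mathcal I,\,j\notin\mathcal I}\nu_{ij},
\]
where the maximum is over arrays with $0\le f_{ij}\le\kappa\nu_{ij}/m$ whose row and column
sums are at most one.
\end{corollary}

\begin{proof}
Take $h=g$ for the upper bound. For the lower bound, multiply
$1\le3((1-h_i)^2+(h_i-h_j)^2+h_j^2)$ by $f_{ij}$ and sum.
\end{proof}

The two sides match whenever the array $\kappa\nu_{ij}/m$ has bounded row and column sums.
Beyond that range, the minimization in \eqref{eq:R} matters. As an example, let
$\lambda_j=2-j/n$ with $n$ even, let $\mathcal I=\{1,\dots,n/2\}$, and put $b=\kappa n^2/m$.
Choose $h$ to fall linearly from $1$ to $0$ over $\lceil b\rceil$ steps around $n/2$, and choose
$f_{ij}=cb/((i-j)^2+b^2)$. The resulting bounds agree, and show that
\[
 \mathfrak M(g)\asymp\frac{\kappa n^2}m\,\log\min\Big\{n,\frac m{\kappa n}\Big\}
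 \qquad\text{for all }m\ge K\kappa n .
\]
This includes the range $m\ll\kappa n^2$, where the gap at the boundary of the eigenspace
cannot be resolved.

Finally, we show that one has to abandon the eigenvectors of
$\widetilde C=m^{-1}\sum_tx_tx_t^\top$, even when the spectrum is known and the distribution is
bounded. The mechanism is the second-order bias that appears in the factor models
of~\cite{jw1}.

\begin{proposition}
There are distributions in $\R^n$, supported in the ball of radius $\sqrt n$ and satisfying
\eqref{eq:kurt} with $\kappa=6$, with the following property. The minimax risk for
$u_1u_1^\top$ at their spectrum is $O(n/m)$. However, if $m/n\to\infty$ and $m/n^{3/2}\to0$,
every estimator that commutes with $\widetilde C$ has
$\|\widehat G-u_1u_1^\top\|_F^2\ge\frac12-o_P(1)$.
\end{proposition}

\begin{proof}
Let $a,b$ be unit vectors in the plane of the first two coordinates with
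$\inner ab=n^{-1/2}$. Let $\varepsilon$ be a random sign, and let $\zeta$ have independent random
signs in the other $n-2$ coordinates. With equal probabilities, take $x=\sqrt2\,\varepsilon a$
or $x=\sqrt2\,\varepsilon b+\zeta$. In either case the marginals are Rademacher sums, so the
mixture is sub-gaussian and satisfies \eqref{eq:kurt} with $\kappa=6$. The eigenvalues of $C$ are
$1\pm n^{-1/2}$ and $1/2$, and $u_1$ is parallel to $a+b$. Hence $\sum_{j>1}\nu_{1j}=O(n)$, and
Corollary~\ref{cor:space} gives the first claim.

Let $m_2$ be the number of samples of the second kind, and let $v$ be the sum of
$\sqrt2\,\varepsilon_t\zeta_t/m$ over them. Then $2m_2/m=1+O_P(m^{-1/2})$ and
$\|v\|^2=(1+o_P(1))n/m$. Direct calculation gives
\[
 \widetilde Ca=\frac{2(m-m_2)}m\,a+n^{-1/2}\Big(\frac{2m_2}m\,b+v\Big),\qquad
 (b+v)^\top\widetilde C(b+v)\ge\frac{2m_2}m+2\|v\|^2 .
\]
Thus $\|\widetilde Ca-a\|=O_P(n^{-1/2})$, while the top sample eigenvalue satisfies
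$\tilde\lambda_1\ge1+(1-o_P(1))n/m$. It follows that
\[
 |\inner{\tilde u_1}a|\le\frac{\|\widetilde Ca-a\|}{\tilde\lambda_1-1}=O_P(m/n^{3/2})=o_P(1).
\]
Since $m/n\to\infty$, we also have $\|\widetilde C-C\|=o_P(1)$~\cite{vershynin}. The span of
$\tilde u_1,\tilde u_2$ therefore approaches that of $a,b$. Up to signs, $\tilde u_1$ approaches
$b$ and $\tilde u_2$ approaches $a$. As this holds for every choice of sample eigenbasis, the top
two sample eigenvalues are simple with probability tending to one. A matrix commuting with
$\widetilde C$ then has zero $(1,2)$ and $(2,1)$ entries in that basis. The corresponding entries
of $u_1u_1^\top$ tend to $1/2$ in absolute value.
\end{proof}

\section{Conclusions}

We determined the minimax risk of estimating the spectral functions of a covariance matrix
under bounded kurtosis, for every prescribed spectrum and every sample size satisfying
\eqref{eq:m}. Heavy tails and dependence between scores together cost a factor of order
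$\kappa$ in the sample size, and no more. For the sample eigenvectors, the cost can be a power
of the dimension.

Two questions remain open. The first is adaptation. Our choice of $\phi$ uses the eigenvalues,
and we do not know whether one estimator attains \eqref{eq:R} for all spectra at once. The
second is computation. Both the pilot and the U-statistic are expensive to evaluate, and it
would be valuable to attain the same risk in polynomial time.

\end{document}
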